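# Indeterminacy and non-existence of equilibria with incomplete asset markets and $C^\infty$ strictly concave utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In economies with incomplete markets for real assets, equilibria generically exist and are finite in number, provided that preferences satisfy Debreu's curvature condition. This paper shows that strict concavity is no substitute for that condition, even for $C^\infty$ utilities. First, take at least two goods, $I\ge3$ consumers, and $C$ assets in general position, fewer than the states. We construct $C^\infty$ strictly concave expected utilities, with common beliefs, whose equilibrium allocations have Hausdorff dimension at least $C(I-2)$ throughout an open set of endowments and asset payoffs. Second, fix an incomplete asset structure whose return matrix loses rank transversally, and take at least four consumers. We construct $C^\infty$ strictly concave utilities, two of them non-separable, for which no equilibrium exists at all but an arbitrarily small fraction of the endowments in a box.

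**Keywords:** General equilibrium, incomplete markets, real indeterminacy, generic existence.

**JEL classification:** D52; C62.

## 1 Introduction

The theory of general equilibrium with incomplete markets (GEI) rests on two genericity theorems. The first concerns existence. Hart (1975) showed that equilibrium may fail to exist when the rank of the return matrix changes with spot prices. Duffie and Shafer (1985) proved that this happens only on a null set of endowments and asset payoffs. Perturbing endowments alone is enough if markets are potentially complete (Magill and Shafer, 1990) or if returns satisfy a transversality condition (Bottazzi, 1995).

The second concerns determinacy. With real assets, almost every economy has finitely many equilibria (Geanakoplos and Polemarchakis, 1986; Magill and Shafer, 1991), as in Debreu (1970). Robust indeterminacy is accordingly associated with nominal assets (Balasko and Cass, 1989; Geanakoplos and Mas-Colell, 1989) or with infinitely many states (Mas-Colell, 1991).

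Both theorems assume the curvature condition of Debreu (1972), namely that the bordered Hessian of each utility never vanishes. Numerical methods are often formulated without it. Esteban-Bravo (2004), our starting point, solves the first-order conditions of an economy with differentiable concave utilities by an interior-point method. Her convergence analysis assumes a Jacobian of full rank, and her large-scale experiments fix the asset matrix and draw endowments at random. It is natural to ask whether such a draw almost surely gives a problem that has solutions, and only isolated ones.

One might expect a positive answer, at least under strict concavity. For complete markets, Rader (1973) and Páscoa and Werlang (1999) weakened Debreu's assumptions, the latter allowing the bordered Hessian to vanish on a null set. For incomplete markets, the closest work is that of Busch and Govindan (2004). Their example of non-existence survives perturbations of endowments, but it depends on preferences that are not strictly convex.

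This paper shows that both parts of the answer are negative, even for $C^\infty$ strictly concave utilities with the usual boundary behaviour.

Theorem 1 gives robust real indeterminacy with real assets and finitely many states. It needs two goods, three consumers and an incomplete asset structure in general position. Consumers maximize discounted expected utility, with common beliefs and state-independent Bernoulli utilities. Throughout an open set of endowments and asset payoffs there are uncountably many equilibrium prices, and the dimension of the set of equilibrium allocations grows at least linearly with the number of consumers.

Theorem 2 shows that Hart's phenomenon can have probability arbitrarily close to one. It applies to every fixed incomplete asset structure with a transverse loss of rank, with four or more consumers, when endowments are drawn from a suitable box. Here we use utilities that are not separable across states. For almost every asset matrix, this settles whether $C^\infty$ strictly concave utilities guarantee existence at almost all endowments (Corollary 3).

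The constructions borrow three devices: Hart's conflict between risk sharing and spanning, lacunary series like those of Besicovitch and Ursell (1937), and the interleaving of digits behind Lebesgue's space-filling curve.

Section 2 sets out the model. Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2 The GEI model

There are two dates. State $s=0$ is the first, and one of the states $s=1,\dots,S$ occurs at the second. There are $D\ge2$ goods in each state, $I$ consumers, and $C$ assets, with $1\le C\le S$. Put $N=D(S+1)$.

The columns of the $D\times C$ matrix $A_s$ are the bundles that the assets deliver in state $s$. At spot prices $p\gg0$, the return matrix $V(p)$ has rows $V_s=p_s^TA_s$, $s\ge1$. Given asset prices $q$, let $T$ be the $(S+1)\times C$ matrix with rows $T_0=-q^T$ and $T_s=V_s$. Consumer $i$ has endowment $w_i\in\mathbb R^N_{++}$ and maximizes $U_i(x_i)$ over $x_i\gg0$ and $\theta_i\in\mathbb R^C$, subject to $p_s\cdot(x_{is}-w_{is})\le T_s\theta_i$ for all $s$. In an equilibrium all consumers optimize and all markets clear.

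A function on an open positive orthant is **admissible** if it is $C^\infty$ and strictly concave, has a strictly positive gradient, and tends to $-\infty$ at every boundary point. Its Hessian may be singular. For admissible utilities, equilibria are exactly the solutions, with multipliers $\lambda_i\gg0$, of

$$
\begin{gathered}
\nabla_{x_s}U_i(x_i)=\lambda_{is}p_s,\qquad \lambda_i^TT=0,\qquad p_s\cdot(x_{is}-w_{is})=T_s\theta_i,\\
\sum_i x_i=\sum_i w_i,\qquad \sum_i\theta_i=0 .
\end{gathered}\tag{1}
$$

Prices can be normalized state by state. We use the coordinates $\pi_{sd}=\log(p_{sd}/p_{sD})$, $d<D$. The coordinatewise product is written $\circ$, and $\mathbf 1$ is a vector of ones.

We consider two conditions on the assets.

**GP (general position).** For some $p\gg0$, any $C$ rows of $V(p)$ are linearly independent.

**TH (transverse Hart point).** There are $\bar p\gg0$, a portfolio $\bar\theta\ne0$ with $V(\bar p)\bar\theta=0$, and a set $R\subset\{1,\dots,S\}$ of $C-1$ states, such that the rows $V_s(\bar p)$, $s\in R$, are independent and $A_s\bar\theta\neq0$ for all other $s\ge1$.

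Almost every $A$ satisfies GP. For almost every $A$, TH holds as soon as $V(p)$ loses rank at some $p\gg0$ (see the proof of Corollary 3).

## 3 Indeterminacy and non-existence

### 3.1 Robust real indeterminacy

**Theorem 1.** *Let $C<S$ and $I\ge3$, let $\bar A$ satisfy GP, and fix weights $a_0,\dots,a_S>0$. There are admissible $u_1,\dots,u_I$ on $\mathbb R^D_{++}$, endowments $\bar w$ and a neighbourhood $\mathcal O$ of $(\bar w,\bar A)$ such that, with*

$$U_i(x_i)=\sum_{s=0}^S a_s\,u_i(x_{is}),$$

*every economy $(w,A)\in\mathcal O$ has the following properties.*

*(i) Its set of equilibrium allocations has Hausdorff dimension at least $C(I-2)$.*

*(ii) In each state $s$, the set of equilibrium values of $p_{s1}/p_{sD}$ has Hausdorff dimension one.*

We start from consumers who are locally risk neutral. The third consumer's marginal utility of income is the average of the first two at all prices. His no-arbitrage conditions are then redundant, so his portfolio is free. Because markets are incomplete, that portfolio can be made to move spot prices in every state.

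We then make each utility strictly concave while preserving its gradient along the graph of a continuous function. These graphs oscillate so much that, for every nearby economy, a set of the original equilibria of full dimension lies on all of them at once.

### 3.2 Non-existence with high probability

**Theorem 2.** *Let $C<S$ and $I\ge4$, and let $A$ satisfy TH. There is an open box $\mathcal B\subset\mathbb R^{IN}_{++}$ such that, for every $\varepsilon>0$, there are admissible $U_1,\dots,U_I$ with*

$$\operatorname{vol}\{w\in\mathcal B:\ (w,A)\text{ has an equilibrium}\}<\varepsilon\operatorname{vol}\mathcal B .$$

Two large consumers form an economy of Hart's type, in which every equilibrium must have a return matrix of full rank. Two small consumers then make a first-date price encode, digit by digit, the excess demand that they have to absorb. For most endowments, this places spot prices exactly where the rank drops.

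### 3.3 When existence at almost all endowments is guaranteed

**Corollary 3.** *Let $I\ge4$. For almost every $A$, the following are equivalent.*

*(i) For every profile of admissible utilities, an equilibrium exists at almost every endowment.*

*(ii) Either $C=S$, or $V(p)$ has rank $C$ for all $p\gg0$.*

The proof shows why $C=S$ is different. With complete markets, aggregate demand at given welfare weights is minus the gradient of one convex function. With incomplete markets, the corresponding gradient is $-\sum_i\lambda_{is}x_{is}$, whereas markets must clear in the unweighted sum $\sum_i x_{is}$.

## 4 Examples

**Example 4.** *The asset structure of DeMarzo and Eaves (1996).* The large-scale experiments of Esteban-Bravo (2004) have $D=2$, $S=3$, $C=2$ and

$$V(p)=\begin{pmatrix}p_{11}&2p_{11}-p_{12}\\ p_{21}&p_{21}\\ p_{31}&2p_{31}-p_{32}\end{pmatrix}.$$

GP holds. So does TH, with $\bar p_s=(\frac12,\frac12)$, $\bar\theta=(-1,1)$ and $R=\{2\}$.

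With 60 consumers, Theorem 1 gives an open set of economies whose equilibrium allocations have dimension at least 116. All but countably many of these equilibria are non-isolated, and at those the Jacobian of (1) is rank deficient even after prices are normalized. With the utilities and the box of Theorem 2, system (1) has no solution with probability above $1-\varepsilon$. Neither statement concerns the particular utilities used in those experiments.

**Example 5.** *One asset.* Let $D=S=2$ and $C=1$. A bond paying one unit of the first good satisfies GP, so Theorem 1 covers the simplest numeraire economy. A forward contract with $A_1=A_2=(1,-1)^T$ satisfies both GP and TH, with $R=\emptyset$.

## 5 Summary and conclusions

With incomplete markets, $C^\infty$ strictly concave utilities guarantee neither generic determinacy nor, for fixed assets, existence at almost all endowments. An algorithm that needs these properties cannot obtain them from smoothness, strict concavity and random endowments alone.

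Our utilities are necessarily special, since adding any positive multiple of $\sum\log x_{sd}$ restores the curvature condition. Theorem 1 allows asset payoffs to be perturbed, whereas Theorem 2 holds them fixed. We do not know whether Theorem 2 holds within the class of expected utilities.

## 6 Appendix A. Four lemmas

The first lemma recovers a utility from an indirect utility. It will be applied both to a single state and to all states together. For each state considered, fix $\alpha_s\gg0$ with $\sum_d\alpha_{sd}=1$, and put $P_s=\prod_dp_{sd}^{\alpha_{sd}}$.

**Lemma 6.** *Let $W(z,\pi)$ be $C^\infty$ and strictly concave in $z=(z_s)\gg0$, with each $z_sW_{z_s}$ bounded below by a positive constant. Define*

$$b_{sd}=\alpha_{sd}-\frac{W_{\pi_{sd}}}{z_sW_{z_s}}\quad(d<D),\qquad b_{sD}=1-\sum_{d<D}b_{sd}.$$

*Suppose that $b-\alpha$ and its first derivatives in $(\log z,\pi)$ are bounded by a small enough constant depending on $\alpha$. Then*

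$$u(x)=\min_\pi W\big((p_s\cdot x_s/P_s)_s,\pi\big)$$

*is admissible. The minimizer is unique and has a positive definite Hessian. For any $(z,\pi)$, the minimizer at the bundle*

$$x_{sd}=b_{sd}(z,\pi)\,z_sP_s/p_{sd}\tag{2}$$

*is $\pi$, and there $\nabla_{x_s}u=W_{z_s}p_s/P_s$.*

**Proof.** Fix $x$, and let $\varsigma_{sd}=p_{sd}x_{sd}/(p_s\cdot x_s)$ be the expenditure shares. The derivative of the minimand in $\log p_{sd}$ is $z_sW_{z_s}(\varsigma_{sd}-b_{sd})$. We may assume $b_{sd}\ge\alpha_*:=\frac12\min\alpha_{sd}$. If the smallest share in a state is below $\alpha_*$, raising the prices of the goods with that share lowers the minimand. We can therefore restrict to the compact set where all shares are at least $\alpha_*$, and a minimum exists.

Critical points are characterized by (2). In the coordinates $(\log z,\pi)$ and $\log x$, formula (2) is an affine isomorphism plus a map with small Lipschitz constant. It is thus a diffeomorphism, so the minimizer is unique and smooth in $x$.

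At the minimizer, $\partial\varsigma/\partial\pi$ is close to the invertible matrix with blocks $(\operatorname{diag}\alpha_s-\alpha_s\alpha_s^T)_{d,d'<D}$, while the total derivative of $b$ is small. The Hessian is therefore nonsingular, and hence positive definite.

The envelope theorem gives the gradient, and $u$ is concave as a minimum of concave functions. If $u$ is affine on a segment, its gradient is constant there. Then $\pi$ and $W_z$ are constant, hence so is $z$, and by (2) the segment is a point. Finally, $x_{sd}\,\partial u/\partial x_{sd}=z_sW_{z_s}b_{sd}$ is bounded below by a positive constant, which gives the boundary behaviour. ■

The next two lemmas are used for Theorem 1.

**Lemma 7.** *Let $h:\mathbb R\to\mathbb R$ be bounded and uniformly continuous. There is a $C^\infty$ function $G(z,y)\ge0$, strictly convex in $z$, with $G(h(y),y)=0$ for all $y$ and with arbitrarily small $C^2$ norm on $[0,8]\times\mathbb R$.*

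**Proof.** Take mollifications $h_k$ with $|h_k-h|\le1/k$. Take smooth $\psi_k$ vanishing on $[-1/k,1/k]$, with $\psi_k''>0$ elsewhere. Put $G=\sum_k\eta_k\psi_k(z-h_k(y))$, with $\eta_k>0$ so small that the $k$-th term has $C^{k+2}$ norm below $2^{-k}$ on $|z|\le k+8$. All terms vanish at $z=h(y)$, and $G_{zz}>0$ elsewhere. Now multiply $G$ by a small constant. ■

**Lemma 8.** *Given an integer $r\ge1$ and $L\ge1$, there are uniformly continuous $h_0,\dots,h_{r-1}:\mathbb R\to[-2,2]$ with the following property. If $y_j\in C^1[0,1]$ satisfy $1/L\le|y_j'|\le L$, and $g_j:[0,1]\to[-1,1]$ are $L$-Lipschitz, then*

$$\{t\in[0,1]:\ h_j(y_j(t))=g_j(t)\text{ for all }j\}$$

*has Hausdorff dimension one.*

**Proof.** For $k\ge0$ let $c_k=2^{-\lfloor k/r\rfloor}$ and $N_k=B^{(k+1)^2}$, where $B=200L^2$, and let $N_{-1}=1$. Define

$$h_j(y)=\sum_{k\equiv j\ (\mathrm{mod}\ r)}c_k\sin(N_ky).$$

Define remainders by $\rho_j=g_j$ for $j<r$, and $\rho_{k+r}=\rho_k-c_k\sin(N_ky_j)$ for $k\equiv j$. The Lipschitz constant of $\rho_{k+r}$ is at most $L(1+\sum_{l\le k}c_lN_l)\le2Lc_kN_k$.

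We construct nested families of closed intervals such that, on those of level $k$, $|\rho_l|\le c_l$ for all $l<k+r$. Level $0$ consists of $[0,1]$.

Cut an interval of level $k$ into as many blocks of length $21L/N_k$ as fit. On the middle third of a block, $\sin(N_ky_j)$ takes both values $\pm1$, so $\rho_{k+r}$ has a zero there. Keep the interval of length $1/(4LN_k)$ centred at one such zero. On it, $|\rho_{k+r}|\le c_k/2=c_{k+r}$. These are the intervals of level $k+1$.

At every point of the limit set the remainders tend to zero, so all $r$ equations hold. Each interval of level $k$ has at least $N_k/(BN_{k-1})$ children. Dividing a unit mass equally among children gives each interval of level $k+1$ a mass of at most $B^{k+1}/N_k$. These intervals are at least $1/N_k$ apart. Hence any interval of length $\ell\in[1/N_{k+1},1/N_k)$ has mass at most $B^{k+1}/N_k=\ell^{1-o(1)}$. The mass distribution principle gives dimension one. ■

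The last lemma is the encoding device of Theorem 2.

**Lemma 9.** *For $0<\eta<1$ there are $C^\infty$ functions $\rho_1,\rho_2$ on $[-1,1]\times\mathbb R$, strictly increasing in the first variable and of $C^3$ norm at most $\eta$, such that $E(\xi,y)=\rho_1(\xi_1,y)+\rho_2(\xi_2,y)$ satisfies:*

*(i) $yE(\xi,y)<0$ whenever $|y|\ge\eta$;*

*(ii) the set $\Sigma=\{(\xi,y):E(\xi,y)=0,\ \rho_1(\xi_1,y)\ne0\}\subset\mathbb R^3$ is covered by countably many cubes whose squared side lengths sum to at most $\eta$.*

**Proof.** Let $\gamma_k=4^{-k}\eta/6$. For a compact interval $J$, let $\psi_J$ be a smooth function, bounded with all its derivatives, that vanishes on $J$ and has positive derivative elsewhere.

We construct a binary tree. Each node $v$ of depth $k$ carries a closed rectangle $X_v$ and a closed interval $Y_v$ of positive length less than $\gamma_k$. The intervals of a given depth are disjoint. We also construct functions $\rho_j^k$, nondecreasing in the first variable, with corresponding sum $E^k$, such that for $\xi\in X_v$:

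(a) $\rho_1^k=\rho_2^k=0$ if $y\in Y_v$;

(b) $E^k>0$ for $y$ to the left of $Y_v$, $E^k<0$ for $y$ to the right, and $|E^k|$ is uniformly bounded away from zero outside any neighbourhood of $Y_v$.

At the root take $X=[-1,1]^2$ and $Y=[-\gamma_0/3,\gamma_0/3]$. Let $\rho^0_1=\rho^0_2$ be a negative multiple of $\psi_Y(y)$ with $C^3$ norm below $\eta/2$.

Given depth $k$, choose smooth cutoffs $0\le\chi_v\le1$, equal to one near $Y_v$ and supported in disjoint intervals $\hat Y_v$ of length at most $\gamma_k$. By (b),

$$\mu_k=\inf\{|E^k(\xi,y)|:\ v\text{ of depth }k,\ \xi\in X_v,\ \chi_v(y)<1\}>0 .$$

Let $j=1$ for even $k$ and $j=2$ for odd $k$. From the $j$-th side $J_v$ of $X_v$ remove the middle open interval of length $\gamma_k$. This is possible because, inductively, all sides have length at least $2\cdot4^{-k}$. It leaves intervals $J_{v-}<J_{v+}$ and rectangles $X_{v\pm}$.

Choose disjoint intervals $Y_{v-}<Y_{v+}$ in $Y_v$, of common length $2d<\gamma_{k+1}$. Choose a smooth nondecreasing $\omega_v$ equal to the centre of $Y_{v\pm}$ on $J_{v\pm}$. Leave the other function unchanged, and add to $\rho_j^k$ the term

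$$\eta_k\Big[\sum_v\chi_v(y)\Big(\psi_{[-d,d]}\big(\omega_v(\xi_j)-y\big)+\psi_{J_v}(\xi_j)\Big)+\Big(1-\sum_v\chi_v(y)\Big)\xi_j\Big].$$

Here $\eta_k>0$ is so small that the term has $C^{k+3}$ norm at most $2^{-k-2}\min(\eta,\mu_0,\dots,\mu_k)$.

Let $\xi\in X_{v\pm}$. Where $\chi_v(y)<1$, the new term is smaller than $|E^k|/2$. Where $\chi_v(y)=1$, it is positive to the left of $Y_{v\pm}$, zero on it and negative to its right, and $E^k$ has weakly the same signs. So (a) and (b) persist.

The limits $\rho_j$ are $C^\infty$, with the required norm. To see strict monotonicity, fix $y$. If $\sum_v\chi_v(y)<1$ at some step acting on $\rho_j$, that step adds a strictly increasing function. Otherwise each such step adds a positive multiple of some $\psi_{J_v}$, and the lengths of the $J_v$ tend to zero. In both cases $\rho_j(\cdot,y)$ is strictly increasing.

Since $|E-E^k|\le\mu_k/2$, the signs in (b) hold for $E$ when $\xi\in X_v$ and $y\notin\hat Y_v$. At the root this gives (i).

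Now let $E(\xi,y)=0$. If $\xi\in X_v$ along an infinite branch, then $y$ lies in every $\hat Y_v$ of that branch. It is thus the common point of the $Y_v$, and $\rho_1=0$ by (a). Otherwise $\xi$ lies in the strip removed from some $X_v$, of depth $k$ say, and $y\in\hat Y_v$. The product of this strip with $\hat Y_v$ is covered by at most $3/\gamma_k$ cubes of side $\gamma_k$. As $\sum_k2^k\cdot3\gamma_k=\eta$, (ii) follows. ■

## 7 Appendix B. Proofs of the main results

### 7.1 Proof of Theorem 1

Take $\alpha=\mathbf 1/D$ and normalize prices by $P_s=1$. Set $q^T=\sum_{s\ge1}(a_s/a_0)V_s$, so that $a^TT=0$ identically.

**Step 1. Reference prices.** At $\bar A$, every $C\times C$ minor of $T$ is a nonzero analytic function of $\pi$. For minors without row $0$, this is GP. A minor with row $0$ and a set $B$ of $C-1$ other rows equals, up to sign,

$$\sum_{s\ge1,\ s\notin B}(a_s/a_0)\det(V_s,V_B).$$

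For generic $p_B$, each term is a nonzero linear form in its own $p_s$, and so is nonconstant on $P_s=1$. We can therefore fix $\bar\pi$ at which any $C$ rows of $T$ are independent and $\bar\pi_{01},\dots,\bar\pi_{S1}$ are distinct.

**Step 2. Linear algebra at $\bar\pi$.** We claim that there are $n\in\mathbb R^{S+1}$, $\hat\theta\in\mathbb R^C$, weights $g\gg0$, and a vector $\tau^*$ with no zero coordinate, such that

$$(a\circ n)^TT=0,\qquad \tau^*\in n\circ T\hat\theta+\operatorname{range}T,\qquad \sum_sg_s\tau^*_sT_s=0.\tag{3}$$

The left kernel of $T$ has dimension $S+1-C\ge2$, so a nonconstant $n$ satisfies the first condition. Let $B=\{s:n_s=n_0\}$. If $\operatorname{range}T$ were invariant under $\operatorname{diag}n$, it would split along $B$ and its complement, giving $\operatorname{rank}T_B+\operatorname{rank}T_{B^c}=C$. But this sum is $\min(|B|,C)+\min(|B^c|,C)>C$. Hence some $v=n\circ T\hat\theta$ is not in $\operatorname{range}T$.

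Let $\rho\ne0$ be the orthogonal projection of $v$ on the left kernel. No row of $T$ vanishes, so we can perturb $\rho$ slightly within $v+\operatorname{range}T$ to a vector $\tau^*$ with no zero coordinate.

The support of $\rho$ has more than $C$ elements, so its rows span $\mathbb R^C$. We can therefore also perturb $\rho$ within the left kernel, prescribing arbitrary small values off its support. This gives a kernel vector $\nu$ with the signs of $\tau^*$. Then $g_s=\nu_s/\tau_s^*$ satisfies (3).

**Step 3. A family of solutions.** Using fixed cutoffs, take a smooth function $k$ on $\mathbb R^{D-1}$, equal to one outside a compact set, with

$$k(\pi_s)=1+\epsilon n_s+\iota_s(\pi_{s1}-\bar\pi_{s1})\qquad\text{for }\pi_s\text{ near }\bar\pi_s .$$

The parameters $\iota_s$ and $\epsilon$ will be small, so that $k$ is $C^2$-close to $1$. Put $k_2=k$, $k_3=(1+k)/2$, and $k_i=1$ for all other $i$. Define shares $b_{id}=\alpha_d-\partial_d\log k_i$ for $d<D$, completed to sum to one, and put $\bar w_{isd}=b_{id}(\bar\pi_s)/\bar p_{sd}$.

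With $\theta_1=-\sum_{i\ge2}\theta_i$ and $m_{is}=p_s\cdot w_{is}+T_s\theta_i$, consider the system

$$\sum_im_{is}b_{id}(\pi_s)=p_{sd}\sum_iw_{isd}\quad(d<D,\ \text{all }s),\qquad\sum_sa_sk(\pi_s)T_s=0.\tag{4}$$

At $(\bar w,\bar A)$ it has the solution $\pi=\bar\pi$, $\theta=0$, where $m_{is}=1$. Linearizing the first group of equations there gives

$$K_s\,d\pi_s=-\iota_s\tau_s\mathbf e_1,\qquad \tau_s=\frac{T_s\,d\theta_2}{1+\epsilon n_s}+\frac{T_s\,d\theta_3}{2+\epsilon n_s}.$$

Here $K_s=\sum_i(\operatorname{diag}b_i-b_ib_i^T-\partial b_i/\partial\pi)$, restricted to $d,d'<D$. It depends smoothly on $(\epsilon,\iota_s)$ and is positive definite at $(0,0)$.

By the intermediate value theorem, choose small $\iota_s\ne0$ such that, at $\epsilon=0$, the vector $\big(a_s\iota_s^2(K_s^{-1})_{11}\big)_s$ is a positive multiple of $g$. Since $\sum_sa_s\,dT_s=0$, the last equation of (4) then linearizes to

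$$\sum_sg_s\tau_sT_s=O(\epsilon)|\tau|.\tag{5}$$

If $d\theta_3=0$ and $\epsilon$ is small, (5) forces $d\theta_2=0$ and then $d\pi=0$. So the Jacobian of (4) in $(\pi,\theta_2)$ is invertible.

If $d\theta_3=\hat\theta$, write $d\theta_2=-\hat\theta/2+\epsilon\theta'/4$. Then

$$\tau=\tfrac\epsilon4\big(n\circ T\hat\theta+T\theta'+O(\epsilon)(1+|\theta'|)\big).$$

The matrix $\sum_sg_sT_s^TT_s$ is positive definite, so (3) and (5) give $\tau=\frac\epsilon4(\tau^*+O(\epsilon))$. Fix a small $\epsilon\ne0$. Then $d\pi_{s1}\ne0$ for every $s$.

The implicit function theorem now solves (4) for $(\pi,\theta_2)$. It does so for all $(w,A)$ in a neighbourhood $\mathcal O$ of $(\bar w,\bar A)$, and all $(\theta_3,\dots,\theta_I)$ in a small parallelepiped $\Theta$ of dimension $C(I-2)$ with one edge parallel to $(\hat\theta,0,\dots,0)$. Parametrize by $[0,1]$ the segments of $\Theta$ parallel to that edge. After shrinking $\mathcal O$ and $\Theta$, we have, uniformly:

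- $\operatorname{rank}V=C$ and $|m_{is}-1|\le1/10$;
- the $\pi_{s1}$ stay in pairwise disjoint compact intervals $Y_s$;
- for some $L$, on every segment, $1/L\le|d\pi_{s1}/dt|\le L$ and $10(m_{is}-1)$ is $L$-Lipschitz.

**Step 4. The utilities.** Apply Lemma 8 with $r=I(S+1)$, indexing its functions as $h_{is}$. Choose uniformly continuous $\hat z_i:\mathbb R\to[\frac45,\frac65]$ with $\hat z_i=1+h_{is}/10$ on $Y_s$. Let $G_i$ be given by Lemma 7 for $\hat z_i$.

Let $W_0$ be smooth on $(0,\infty)$, with $W_0(z)=z$ on $[\frac12,2]$, $W_0''<0$ elsewhere, and $zW_0'(z)$ bounded below by a positive constant. Let $\chi$ be a cutoff equal to one on $[\frac14,4]$ and supported in $[\frac18,8]$. For a single state, put

$$W_i(z,\pi)=W_0\big(k_i(\pi)z\big)-\chi(z)\,G_i(z,\pi_1).$$

On $[\frac14,4]$ this is strictly concave in $z$ because $G_i$ is strictly convex. Elsewhere its second derivative is negative when $G_i$ is small enough. Its shares are a $C^1$-small perturbation of $b_i$. Lemma 6 therefore gives an admissible $u_i$, which does not depend on $(w,A)$.

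**Step 5. The equilibria.** Fix $(w,A)\in\mathcal O$. Let $\Theta^*$ be the closed subset of $\Theta$ where $m_{is}=\hat z_i(\pi_{s1})$ for all $i$ and $s$. At these points $G_i$ attains its minimum, so its gradient vanishes. By Lemma 6, the bundles $x_{isd}=m_{is}b_{id}(\pi_s)/p_{sd}$ satisfy $\nabla u_i(x_{is})=k_i(\pi_s)p_s$.

Put $\lambda_{is}=a_sk_i(\pi_s)$. Then $\lambda_i^TT=0$ holds for $i\ne2,3$ by the choice of $q$, for $i=2$ by (4), and for $i=3$ by averaging. Budgets hold by the definition of $m_{is}$. Markets for goods $d<D$ clear by (4), and the last market clears by summing budgets. Thus every point of $\Theta^*$ solves (1).

By Lemma 8, $\Theta^*$ meets each segment in a set of dimension one. Since $\pi_{s1}$ is bi-Lipschitz on a segment, (ii) follows.

For (i), we use the slicing inequality $\int^*\mathcal H^{t-m}(E\cap F^{-1}(y))\,dy\le K\mathcal H^t(E)$, valid for Lipschitz $F:E\to\mathbb R^m$ and $t\ge m$ (Mattila, 1995, Theorem 7.7). Applied to the projection along the segments, it gives $\dim\Theta^*=C(I-2)$. By (1), normalized prices are smooth functions of the allocation. So are portfolios, because $V$ has rank $C$. Hence the set of equilibrium allocations has at least this dimension. ■

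### 7.2 Proof of Theorem 2

**Step 1. Coordinates at the Hart point.** Normalize each $p_s$, including $\bar p_s$, to lie in the unit simplex. Let $Q=\{1,\dots,S\}\setminus R$, so that $|Q|\ge2$. For $p_R$ near $\bar p_R$, choose a basis of portfolios, depending smoothly on $p_R$ alone, in which

$$V(p)=\begin{pmatrix}\mathrm{Id}&0\\ M(p)&f(p)\end{pmatrix}.$$

The rows in $R$ come first, and the last basis vector is $\bar\theta$ at $\bar p_R$. Thus $f(\bar p)=0$. Whenever $\lambda\gg0$ and $\lambda^TT=0$,

$$\operatorname{range}T=\{t:\ \lambda\cdot t=0,\ \ t_Q-M(p)t_R\in\mathbb Rf(p)\}.\tag{6}$$

Write $\bar M=M(\bar p)$ and $\beta=\mathbf 1-\bar M\mathbf 1\in\mathbb R^Q$. Changing the units of all goods in the states of $R$ rescales $\bar M$, so we may assume $\beta\ne0$.

Fix a unit vector $\ell\in\mathbb R^Q_{++}$ not parallel to $\beta$, and let $\Pi$ be the orthogonal projection on $\ell^\perp$. The vector $\Pi\beta$ is nonzero and orthogonal to $\ell\gg0$, so it is nonconstant. Hence there is $\zeta\perp\ell$ with $(\ell\circ\Pi\beta)\cdot\zeta>0$. For small such $\zeta$, the vectors $v_1^\infty=(\ell_s/(1-\zeta_s))_s$ and $v_2^\infty=(\ell_s/(1+\zeta_s))_s$ satisfy

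$$\ell\cdot v_j^\infty>0,\qquad \Pi\beta\cdot v_1^\infty>0>\Pi\beta\cdot v_2^\infty.\tag{7}$$

At $\bar p$, let $F_s=\partial f/\partial\pi_s$, and let $\Omega_s=(\operatorname{diag}\bar p_s-\bar p_s\bar p_s^T)_{d,d'<D}$, which is the derivative of $(p_{sd})_{d<D}$ in $\pi_s$. Put $\Gamma_s=F_s\Omega_s^{-1}F_s^T$. Then $\Gamma_0=0$. For $s\in Q$, the vector $A_s\bar\theta$ is nonzero and orthogonal to $\bar p_s$, hence nonconstant. So $\Gamma_s=g_s\mathbf e_s\mathbf e_s^T$ with $g_s>0$.

Put $\gamma_s=\ell_s/g_s$ for $s\in Q$, and

$$\varphi=\gamma\cdot f,\qquad y=\pi_{01}-\bar\pi_{01}.$$

Cutting off the nonlinear part of $\varphi$ outside a small neighbourhood of $\bar\pi$ extends it to a smooth function of all $(\pi_1,\dots,\pi_S)$, with nonvanishing gradient and bounded first and second derivatives.

**Step 2. The consumers.** Fix vectors $h_s\in\mathbb R^D$ whose coordinates sum to zero, with

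$$h_0=\kappa(\mathbf e_1-\mathbf e_D),\qquad h_s=0\ \ (s\in R),\qquad h_s\cdot A_s\bar\theta=\kappa\ \ (s\in Q).$$

Here $\kappa>0$ is small enough that $\bar p_s\pm h_s\gg0$. We shall choose, in this order, a large $\Lambda$, a small $c>0$, a small $\sigma>0$, and $\eta\le\sigma^2$. Only $\eta$ will depend on $\varepsilon$.

Let $a_s=1$ on $Q$ and $a_s=\Lambda$ on $R\cup\{0\}$, and put $\bar a=\sum_sa_s$. Define $\bar t$ by $\bar t_Q=c\ell$, $\bar t_R=0$ and $a\cdot\bar t=0$. Define $\bar\lambda_1,\bar\lambda_2$ to equal $\Lambda$ in state $0$, $\mathbf 1\mp\zeta$ on $Q$, and $\Lambda\mathbf 1\pm\bar M^T\zeta$ on $R$, with the upper signs for $\bar\lambda_1$. Both are positive and orthogonal to

$$\bar{\mathcal T}=\{t:\ a\cdot t=0,\ \ t_Q-\bar Mt_R\in\mathbb R\ell\}.$$

Two large consumers, labelled $\pm$, have utilities $\sum_{s,d}a_s(\bar p_{sd}\pm h_{sd})\log x_{sd}$. Their reference endowments are $(1\mp\bar t_s)/2$ of each good in state $s$. Two small consumers $j=1,2$ have reference endowments $\sigma a_s/\bar\lambda_{js}$. Any remaining consumers have the utility of consumer $+$ and reference endowments $2\sigma^2$. The box $\mathcal B$ consists of the endowments within $\sigma^2$ of these values in every coordinate.

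It remains to define the utilities of the small consumers. Take $\rho_j$ from Lemma 9 and put $G_j(\xi,y)=\int_0^\xi\rho_j(t,y)\,dt$. Let $\varphi_1=\varphi$ and $\varphi_2=-\varphi$. Let $\Psi$ be smooth and convex on $(-1,1)$, zero on $[-\frac12,\frac12]$, and tending to $\infty$ at $\pm1$. For a small fixed $\iota>0$, independent of $\Lambda,c,\sigma,\eta$, Lemma 6 applies with $\alpha=\bar p$ to

$$W_j(z,\pi;\xi)=\sum_sa_s\log z_s+\iota\big[\xi\varphi_j-G_j(\xi,y)-\Psi(\xi)\big].$$

It gives a function $u_j(x;\xi)$, jointly smooth and jointly concave. Put $U_j(x)=\max_\xi u_j(x;\xi)$. The maximum is attained because of $\Psi$.

Let $H$ be the positive definite Hessian of Lemma 6. Then

$$\partial_\xi^2u_j=\partial_\xi^2W_j-(\partial_\xi\nabla_\pi W_j)^TH^{-1}(\partial_\xi\nabla_\pi W_j)<0,$$

because $\nabla\varphi\ne0$ and $\varphi$ and $y$ depend on different prices. So the maximizer $\xi_j$ is unique and smooth in $x$, and $U_j$ is smooth and concave. Moreover $\nabla_{x_s}U_j=a_sp_s/(p_s\cdot x_s)$, where $p$ is the minimizing price, and

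$$\varphi_j=\rho_j(\xi_j,y)+\Psi'(\xi_j),\qquad b_{jsd}=\bar p_{sd}-\frac\iota{a_s}\,\partial_{\pi_{sd}}\big(\xi\varphi_j-G_j\big)\big|_{\xi=\xi_j}\quad(d<D).\tag{8}$$

The gradient of $U_j$ determines prices and expenditures. By strict monotonicity in (8) it also determines $\xi_j$, and hence $x$. So $U_j$ is strictly concave. Since $x_{sd}\,\partial U_j/\partial x_{sd}=a_sb_{jsd}$ is bounded below by a positive constant, $U_j$ is admissible.

**Step 3. Every equilibrium is near $\bar p$ and has $\varphi\neq0$.** Consider any equilibrium with $w\in\mathcal B$. Constants in $O(\cdot)$ may depend on $\Lambda$ and $c$, but not on $\sigma$, $\eta$, $w$ or the equilibrium. Constants $K_\Lambda$ are also independent of $c$, and constants $K$ are independent of both $c$ and $\Lambda$.

Write $m_{is}=p_s\cdot x_{is}$ and $t_i=T\theta_i$. Every consumer has $\lambda_{is}=a_s/m_{is}$. From $\lambda_i\cdot t_i=0$ we get $\sum_sa_s(p_s\cdot w_{is})/m_{is}=\bar a$. So the $m_{\pm s}$ lie between $1/K_\Lambda$ and $K_\Lambda$. Since $\lambda_+\cdot t_i=0$ and $t_{is}>-p_s\cdot w_{is}$, the small consumers spend $O(\sigma)$ and the remaining ones spend $O(\sigma^2)$.

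Define

$$m_s=m_{+s}+m_{-s}=1+O(\sigma),\qquad\delta_s=\frac{m_{+s}-m_{-s}}{m_s},\qquad\nu_s=\frac{a_s}{m_s(1-\delta_s^2)}.$$

Then $\lambda_{\pm s}=2\nu_s(1\mp\delta_s)$, so $\nu$ and $\nu\circ\delta$ are orthogonal to $\operatorname{range}T$. That space contains

$$t_+-t_-=m\circ\delta+\bar t+O(\sigma^2).\tag{9}$$

Multiplying (9) by $\nu\circ\delta$ gives $|\delta|\le K_\Lambda c+O(\sqrt\sigma)$. Given $\Lambda$, we can thus make $\delta$ as small as we wish. In particular we may assume $\frac12\le\nu_s/a_s\le2$. Multiplying (9) by $\nu$ and using $a\cdot\bar t=0$ gives

$$|a\cdot\delta|\le K_\Lambda|\delta|^2+O(|m-\mathbf 1|+\sigma^2).\tag{10}$$

Market clearing gives $p_s=\bar p_s+\delta_sh_s+O(\sigma)$. Hence $p_R$ is near $\bar p_R$, Step 1 applies, and $f=\kappa\delta_Q+O(\sigma)$.

The vector $n_s=\nu_s(\delta_s-\delta_0)$ is orthogonal to $\operatorname{range}T$ and has $n_0=0$. Therefore

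$$n_R=-M^Tn_Q,\qquad n_Q\cdot f=0.\tag{11}$$

The second equation reads

$$\sum_{s\in Q}\nu_s(\delta_s-\delta_0)^2=-\sum_{s\in Q}\nu_s(\delta_s-\delta_0)\big(\delta_0+O(\sigma)\big).$$

By Cauchy–Schwarz and the first equation, $|n|\le K|\delta_0|+O(\sigma)$. Since $a_s|\delta_s-\delta_0|\le2|n_s|$, we obtain, using (10) for the second inequality,

$$|\delta|\le K|\delta_0|+O(\sigma),\qquad(\bar a-K)|\delta_0|\le K_\Lambda|\delta|^2+O(\sigma).$$

Take $\Lambda>K+1$, and then $c$ and $\sigma$ small. The quadratic term is absorbed, so $\delta=O(\sigma)$ and $p=\bar p+O(\sigma)$.

By (6) and (9), $\mathbb Rf$ now contains a vector $c\ell+O(\sigma)$. So $f$ is nonzero and parallel to $\ell+O(\sigma)$. Since $\gamma\cdot\ell>0$, we conclude that $\varphi\ne0$.

**Step 4. First-order expansion.** By (6), $\operatorname{range}T$ is within $O(\sigma)$ of $\bar{\mathcal T}$. The transfer $t_j$ maximizes $\sum_sa_s\log(p_s\cdot w_{js}+t_s)$ over $\operatorname{range}T$. This maximizer is smooth in the subspace and the incomes, and homogeneous of degree one in incomes. It is zero at $\bar{\mathcal T}$ and the reference incomes, because $\bar\lambda_j\perp\bar{\mathcal T}$. Hence $t_j=O(\sigma^2)$ and $m=\mathbf 1+O(\sigma^2)$.

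In the rest of this step, equalities hold up to $O(\sigma^2)$. By market clearing and (8), on the coordinates $d<D$,

$$p_s-\bar p_s=\delta_sh_s-\sigma\iota\Big(\frac{\xi_1}{\bar\lambda_{1s}}-\frac{\xi_2}{\bar\lambda_{2s}}\Big)F_s^T\gamma .$$

It follows that $y=\kappa(1/\bar p_{01}+1/\bar p_{0D})\delta_0$ and

$$f=\kappa\delta_Q-\sigma v,\qquad v=\iota(\xi_1v_1-\xi_2v_2),\qquad v_j=\sum_s\Gamma_s\gamma/\bar\lambda_{js}.$$

Step 3, (10) and (11) give

$$\Pi f=0,\qquad n_Q=\delta_Q-\delta_0\mathbf 1,\qquad \ell\cdot n_Q=0,\qquad \bar a\delta_0=-\beta\cdot n_Q.$$

Thus $\kappa(n_Q+\delta_0\Pi\mathbf 1)=\sigma\Pi v$. Multiplying by $\beta$, and using $f=(\ell\cdot f)\ell$, we find

$$\kappa\delta_0=-\frac{\sigma\,\Pi\beta\cdot v}{\bar a-\beta\cdot\Pi\mathbf 1},\qquad\varphi=(\gamma\cdot\ell)\big(\kappa\delta_0\,\ell\cdot\mathbf 1-\sigma\,\ell\cdot v\big).$$

As $\Lambda\to\infty$, we have $v_j\to v_j^\infty$ and $\bar a\to\infty$. By (7), for large $\Lambda$ there are positive constants $B_1,\dots,B_4$ with

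$$\varphi=-\sigma(B_1\xi_1-B_2\xi_2)+O(\sigma^2),\qquad y=-\sigma(B_3\xi_1+B_4\xi_2)+O(\sigma^2).\tag{12}$$

**Step 5. Every equilibrium has $(\xi,y)\in\Sigma$.** Suppose $\varphi>\eta$. Then (8) gives $\Psi'(\xi_1)>0>\Psi'(\xi_2)$, so $\xi_1>\frac12$ and $\xi_2<-\frac12$. For small $\sigma$, (12) gives $\varphi<0$, a contradiction. The case $\varphi<-\eta$ is symmetric. Hence $|\varphi|\le\eta\le\sigma^2$ and $B_1\xi_1-B_2\xi_2=O(\sigma)$.

Suppose $y\ge\eta$. The last relation and (12) give $\xi_1,\xi_2\le O(\sigma)$. Adding the first equation of (8) over $j$ gives $E(\xi,y)=-\Psi'(\xi_1)-\Psi'(\xi_2)\ge0$, contrary to Lemma 9(i). The case $y\le-\eta$ is symmetric.

So $|y|<\eta$. By (12), $\xi=O(\sigma)$, and therefore $\Psi'(\xi_j)=0$. Now (8) gives $E(\xi,y)=0$ and $\rho_1(\xi_1,y)=\varphi\ne0$, as claimed.

**Step 6. The volume.** Fix $\sigma$, and fix all endowments except $w_+$. The derivative of $(y,f)$ at $\bar p$ is onto, so we can complete it to local coordinates $(y,f,\vartheta)$ on the price space. Write $f=\varphi\ell'$, where $\gamma\cdot\ell'=1$. The variable $\omega=(\ell',\vartheta,m_+)$ has dimension

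$$(|Q|-1)+\big((D-1)(S+1)-1-|Q|\big)+(S+1)=N-2 .$$

We can recover $w_+$ from $(\xi,y,\omega)$. First, $\varphi=\rho_1(\xi_1,y)$ gives prices. Next, $\ell'$ and $\lambda_+$ give $\operatorname{range}T$ by (6), and hence the expenditures of all other consumers. The shares, given by (8) for the small consumers, determine all bundles. Market clearing then determines $w_+$.

Thus $w_+$ is a smooth function of $(\xi,y,\omega)$, of $\rho_1,\partial_yG_1,\partial_yG_2$, and of the other endowments. This function does not depend on $\eta$, and by Steps 3–5 its arguments stay in a compact subset of its domain that does not depend on $\eta$. By the norm bound in Lemma 9, $w_+$ is therefore Lipschitz in $(\xi,y,\omega)$, with a constant independent of $\eta$ and of the other endowments.

The product of a cube of side $d$ in $\mathbb R^3$ with a bounded set in $\mathbb R^{N-2}$ is covered by a constant times $d^{2-N}$ cubes of side $d$. Its Lipschitz image in $\mathbb R^N$ has volume at most a constant times $d^2$. By Lemma 9(ii), the values of $w_+$ that admit an equilibrium have volume at most a constant times $\eta$.

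The set of endowments admitting an equilibrium is a countable union of compact sets, by (1), so Fubini's theorem applies. Taking $\eta$ small completes the proof. ■

### 7.3 Proof of Corollary 3

The map $(p,A)\mapsto V(p)$ is a submersion. By the parametric transversality theorem, for almost every $A$ the map $V$ is transverse to the manifold of matrices of rank $C-1$. Fix such an $A$ that also satisfies GP.

**Suppose that (ii) fails.** Pass from a price of deficient rank to one of rank $C$ by changing one state at a time. Each change alters the rank by at most one, so $V(\bar p)$ has rank $C-1$ at some $\bar p$. Let $\bar\theta$ span its kernel.

Transversality says that the vectors $(dp_s\cdot A_s\bar\theta)_s$ and the range of $V(\bar p)$ together span $\mathbb R^S$. Hence the rows with $A_s\bar\theta=0$ are independent. Extending them to $C-1$ independent rows gives TH, and Theorem 2 shows that (i) fails.

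**Suppose that $V(p)$ always has rank $C$.** Under the curvature condition, every economy has a pseudo-equilibrium, which is an equilibrium if the return matrix has rank $C$ (Duffie and Shafer, 1985). Apply this to $U_i+\epsilon\sum\log x_{sd}$ and let $\epsilon\to0$.

Feasibility and individual rationality keep the allocations in a compact subset of the open orthant. By (1) and the rank assumption, normalized prices, multipliers and portfolios also have convergent subsequences, with positive limiting spot prices and multipliers. The limit solves (1).

**Suppose that $C=S$.** An Arrow–Debreu equilibrium exists at every endowment, and it yields a GEI equilibrium if its price vector has $\det V(p)\ne0$. It is enough to show that the endowments with an Arrow–Debreu price in the zero set of this polynomial form a null set.

That zero set is covered by countably many smooth graphs over closed balls. Consider one, written $p=(p',P(p'))$ after reordering coordinates. By countable additivity, we may also confine bundles to a compact box $\mathcal K\subset\mathbb R^N_{++}$.

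Normalize so that $p=\mu_i\nabla U_i(x_i)$, with $\mu_1=1$. Write total resources as $r=(r',r_N)$, and put $v_i(p,\mu_i)=\max_{x\in\mathcal K}\{\mu_iU_i(x)-p\cdot x\}$. Each $v_i$ is Lipschitz. For large $K$, the function $\sum_iv_i+K|p'|^2$ is convex in $(p',\mu_2,\dots,\mu_I)$. At an equilibrium it has the subgradient

$$\big(2Kp'-r'-r_N\nabla P(p'),\ U_2(x_2),\dots,U_I(x_I)\big).$$

By monotonicity, the point and the subgradient are both 1-Lipschitz functions of their sum $\omega\in\mathbb R^{N+I-2}$. This is the parametrization of Minty (1962).

It follows that $p$, $r$ and the incomes $p\cdot w_i=\mu_iU_i(x_i)-v_i$, $i\ge2$, are Lipschitz functions of $(\omega,r_N)$. Adding $N-1$ coordinates of each of $w_2,\dots,w_I$ expresses $w$ as a Lipschitz function of $IN$ variables.

By strict concavity, $(p,\mu)$ determines the allocation continuously, so $r_N$ is a continuous function of $\omega$. The $IN$ variables therefore lie on the graph of a continuous function, which is a null set. Its Lipschitz image is null. ■
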